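# From Link Activations to Node Activations: The Width Needed to Approximate a Transmission Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much width is saved by placing activation functions on links, as in Transmission Neural Networks (TransNNs), rather than on nodes. Approximation is uniform on compact sets and depth is unrestricted. For $n\ge 3$, every $n$-node network with continuous link functions can be approximated by standard feedforward networks of width $\lfloor 3n/2\rfloor+1$ with one fixed TLogSigmoid activation. This width is optimal. A single step of an explicit virus spread model requires it for all continuous monotone node activations, and arbitrary continuous node activations save at most one node. Moreover, for $n=2^j+1$ with $j\ge3$, networks with continuous link functions, including TransNNs and Kolmogorov–Arnold networks, need width at least $(4n-8)/3$ to approximate all continuous maps from $[0,1]^n$ to $\mathbb R^n$.

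## I. Introduction

### A. Motivation and Introduction

Gao and Caines [1] showed that the virus spread model
$$1-p_i^+=\prod_{j=1}^n(1-w_{ij}p_j)^{a_{ij}},\qquad i\in[n],\tag{1}$$
becomes a neural network layer in the states $s_i=-\log(1-p_i)$. In the resulting TransNN, each link carries its own activation level $w_{ij}$. They ask whether such individual activations give better learning models [1, Conclusion, item (e)]. For narrow networks, they deduce from [2] that their activations, placed on nodes, are universal for maps $\mathbb R^n\to\mathbb R^n$ at width $2n+1$.

We answer their question when the resource is width. A TransNN layer on $n$ nodes evaluates $n^2$ nonlinear functions, so a direct translation into a standard network uses $n^2$ nodes. With unlimited depth, the best general upper bounds reduce this to $2n$. One might hope that depth removes the overhead altogether. We show that, for the activations of [1] and $n\ge3$, the required width is exactly $\lfloor 3n/2\rfloor+1$.

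### B. Related Literature

Kolmogorov–Arnold networks (KANs) [3] also place activations on links. Spline KANs of width $n$ have been converted exactly into standard networks of comparable depth, with width of order $n^2$ times the grid size [4], [5]. For approximation at unrestricted depth, width $2n$ suffices for every continuous map $\mathbb R^n\to\mathbb R^n$ with ReLU [6] or Softplus [7]. Softplus agrees with TLogSigmoid up to affine changes of variables.

Lower bounds on the universal width of standard networks appear in [6]–[10]. Hwang [9] reduced that problem to approximation by embeddings, and we borrow his use of the theorems of Whitney and Palais. Chu and Weinkove [10] relate it, for monotone activations, to immersions of real projective spaces. In these works the hard target may be any continuous map. Our target must be a sum of functions of one variable, and indeed a step of (1). We are not aware of an earlier sharp comparison of link and node activations, or of a lower bound above $n$ on the universal width of deep KANs from $\mathbb R^n$ to $\mathbb R^n$.

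Two further ideas are borrowed. Obstructions built from the differences $F(u)-F(v)$ go back to van Kampen; see [11] for their use in approximation by embeddings. Generating polynomial vector fields by Lie brackets is familiar from [12], [13].

### C. Contribution

Write $m_n\triangleq\lfloor 3n/2\rfloor+1$. All results concern uniform approximation by feedforward networks with continuous activations, arbitrary depth and no skip connections.

1. For $n\ge3$, standard TLogSigmoid networks of width $m_n$ approximate every network of width $n$ with link activations (Theorem 1).
2. For $n\ge3$, one step of (1) with positive integers $a_{ij}$ requires width $m_n$ for monotone node activations, and at least $m_n-1$ for arbitrary ones (Theorem 2). For $n\ge4$, the single particle model $a_{ij}=1$ already requires at least $\lceil 3n/2\rceil$ and $\lceil 3n/2\rceil-1$, respectively (Theorem 3).
3. For $n>2^j$ and $j\ge3$, networks with link activations need width at least $\frac23(n+2^j-3)$ to be universal for maps $[0,1]^n\to\mathbb R^n$ (Theorem 4).

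The lower bounds in Theorems 2 and 3 rest on the Borsuk–Ulam theorem. Theorem 4 uses cited results from stable homotopy theory and surgery.

### D. Organization

Section II defines the two classes of networks, and Section III proves the upper bound. Section IV develops an obstruction that is independent of depth. Section V applies it to virus spread models, and Section VI to universal approximation. Two auxiliary proofs are in the appendices.

*Notation and Terminology:* Let $[n]\triangleq\{1,\dots,n\}$. The closed unit ball of $\mathbb R^n$ is $\mathbb B^n$, with boundary $S^{n-1}$. The entrywise product is $\odot$. A map is *approximable* by a class on a compact set if it is a uniform limit there of members of the class. If no set is named, this is required on every compact set.

## II. Link-Wise and Node-Wise Networks

The TLogSigmoid activation is $\Psi(w,x)\triangleq-\log(1-w+we^{-x})$. The *TransNN layer* with real weights $A=[a_{ij}]$ and activation levels $W=[w_{ij}]\in[0,1]^{n\times n}$ is
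$$F_{A,W}(s)_i\triangleq\sum_{j=1}^n a_{ij}\Psi(w_{ij},s_j),\qquad i\in[n].\tag{2}$$
For non-negative integers $a_{ij}$, this is (1) in the states $s$, with $a_{ij}$ particles sent from node $j$ to node $i$.

A *link-wise layer* is a map between Euclidean spaces of the form $H(x)_i=\sum_j\gamma_{ij}(x_j)$ with continuous $\gamma_{ij}:\mathbb R\to\mathbb R$. A *link-wise network of width $n$* is a finite composition of such layers in which all dimensions, including those of the input and output, are at most $n$. TransNNs and KANs are examples.

A *node-wise network of width $m$* is a map
$$g=T_L\circ\sigma_L\circ T_{L-1}\circ\cdots\circ\sigma_1\circ T_0,\tag{3}$$
where $L\ge1$ is arbitrary, the $T_l$ are affine, and
$$\sigma_l(x)=(\sigma_{l1}(x_1),\dots,\sigma_{lm}(x_m))$$
with continuous $\sigma_{li}:\mathbb R\to\mathbb R$. Narrower networks are included by padding with unused nodes. The network is *monotone* if every $\sigma_{li}$ is monotone; the weights may have either sign. It is a *$\sigma$-network* if every $\sigma_{li}$ equals $\sigma$.

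We call a continuous $\sigma$ *curved* if it is $C^2$ near some point $z_0$ with $\sigma'(z_0)\sigma''(z_0)\ne0$. For $w\in(0,1)$, all three activations of [1] (TLogSigmoid, TLogSigmoidPlus and TSoftAffine) are curved and monotone. So are sigmoid, tanh and Softplus.

## III. Node-Wise Networks of Width $\lfloor 3n/2\rfloor+1$ Approximate TransNNs

**Lemma 1 (Diffeomorphisms Need No Extra Node).** *Let $\sigma$ be curved and $m\ge2$. Every smooth diffeomorphism of $\mathbb R^m$ is approximable by $\sigma$-networks of width $m$.*

See Appendix A for the proof.

**Theorem 1 (Upper Bound).** *Let $n\ge3$ and let $\sigma$ be curved. Every link-wise network of width $n$ is approximable by $\sigma$-networks of width $m_n$.*

*Proof.* Approximability at a fixed width is preserved under composition, because adjacent affine maps merge. After padding, it therefore suffices to treat one layer $H:\mathbb R^n\to\mathbb R^n$.

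Let $k=\lfloor(n-1)/2\rfloor$, so that $2k+1\le n$ and $2n-k=m_n$. Split $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$. Then
$$H(x)=H_1(x')+H_2(x'')$$
with continuous $H_1,H_2$ taking values in $\mathbb R^n$. Fix $\varepsilon>0$ and closed balls $D_1\subset\mathbb R^k$ and $D_2\subset\mathbb R^{n-k}$.

Since $n\ge2k+1$, Whitney's theorem gives a smooth embedding $D_1\to\mathbb R^n$ within $\varepsilon$ of $H_1$ [14, Ch. 2]. By Palais' extension theorem [15], this embedding has the form $x'\mapsto G(x',0)$ for a diffeomorphism $G$ of $\mathbb R^n$. Let $P$ be a polynomial map within $\varepsilon$ of $H_2$ on $D_2$. Then
$$\Gamma(z,x'')\triangleq\big(G(z)+P(x''),\,x''\big)$$
is a diffeomorphism of $\mathbb R^n\times\mathbb R^{n-k}=\mathbb R^{m_n}$. On $D_1\times D_2$, the first $n$ coordinates of $\Gamma((x',0),x'')$ are within $2\varepsilon$ of $H(x)$. Applying Lemma 1 to $\Gamma$ completes the proof. ∎

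Thus about half of the inputs can be processed inside the $n$ output nodes, while the other half wait in nodes of their own. The next two sections show that no monotone network does better.

## IV. An Obstruction Independent of Depth

Let $X$ be a compact space with a continuous involution, written $\xi\mapsto-\xi$. A vector-valued map $f$ on $X\times\mathbb B^n$ or $X\times S^{n-1}$ is *odd* if $f(-\xi,-y)=-f(\xi,y)$. Let $K\subset\mathbb R^n$ be compact. Given $u:X\times\mathbb B^n\to K$ and a map $h$ on $K$, define the odd map
$$\Delta h(\xi,y)\triangleq h(u(\xi,y))-h(u(-\xi,-y)).$$

We say that a continuous $F:K\to\mathbb R^n$ *glues* $X$ if there is a continuous $u$ such that

- **(G1)** $u(\xi,y)\ne u(-\xi,-y)$ on $X\times\mathbb B^n$;
- **(G2)** $\langle\Delta F(\xi,y),y\rangle>0$ on $X\times S^{n-1}$.

Informally, $F$ identifies a family of pairs of distinct inputs indexed by $X$, and small perturbations cannot undo the identification.

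**Lemma 2 (Extension Property).** *Suppose $F$ glues $X$ and is approximable on $K$ by node-wise networks of width $m\ge n$. Let $M=m$ if these networks are monotone, and $M=m+1$ otherwise. Then there is a continuous odd map*
$$f:X\times\mathbb B^n\to\mathbb R^M\setminus\{0\}\quad\text{with}\quad f(\xi,y)=(y,0)\ \text{ for }\|y\|=1.\tag{4}$$

*Proof.* Call a continuous odd map $X\times S^{n-1}\to\mathbb R^M\setminus\{0\}$ *extendable* if it has a continuous, odd, nowhere zero extension to $X\times\mathbb B^n$. Invertible linear maps of $\mathbb R^M$ preserve extendability. So do homotopies through odd nowhere zero maps: shrink the given extension to $\|y\|\le\frac12$ and run the homotopy on $\frac12\le\|y\|\le1$. We regard $\mathbb R^m$ as a subspace of $\mathbb R^M$.

**Step 1.** *Choice of a network.*

By compactness, (G2) holds for every map close enough to $F$, and hence for some network $g$ as in (3). After a small perturbation, every $T_l$ has full rank. In the monotone case we absorb signs into the $T_l$, so that all activations are non-decreasing.

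Let $h:K\to\mathbb R^m$ be any intermediate state in the evaluation of $g$. Since $g$ factors through $h$, (G2) implies
$$\Delta h\ne0\quad\text{on }X\times S^{n-1}.\tag{5}$$

**Step 2.** *Every $\Delta h$ is extendable.*

For $h=T_0$ this follows from (G1), because $T_0$ is injective. The invertible maps $T_1,\dots,T_{L-1}$ preserve extendability. It remains to consider the activations.

If they are non-decreasing, then $\langle\Delta h,\Delta(\sigma_l\circ h)\rangle\ge0$. Both vectors are nonzero by (5), so the segment between them avoids zero and gives the required homotopy.

In the general case, apply the activations one node at a time. Up to the order of the coordinates, one update replaces a state $(\bar h,\alpha)$ by $(\bar h,\beta)$, with $\alpha,\beta$ scalar. Consider
$$\big(\Delta\bar h,\ \cos t\,\Delta\alpha,\ \sin t\,\Delta\beta\big)\in\mathbb R^{m+1},\qquad 0\le t\le\pi/2.$$
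Wherever $\Delta\bar h=0$, both $\Delta\alpha$ and $\Delta\beta$ are nonzero by (5). This homotopy therefore avoids zero. Exchanging the last two coordinates at $t=\pi/2$ completes the update.

**Step 3.** *The output layer.*

Let $h$ be the last hidden state. Complete the linear part of $T_L$ to an invertible map of $\mathbb R^M$, and apply it to $\Delta h$. The result is extendable and has $\Delta g$ as its first $n$ coordinates. By (G2), the segment joining it to $(y,0)$ avoids zero. Hence $(y,0)$ is extendable. ∎

**Proposition 1 (Gluing a Sphere).** *Suppose $F:K\to\mathbb R^n$ glues $S^{r-1}$ with the antipodal involution, where $r\ge2$. Approximating $F$ on $K$ requires width at least $n+r$ for monotone node-wise networks, and at least $n+r-1$ for arbitrary node-wise networks.*

*Proof.* Otherwise, padding and Lemma 2 give a map (4) with $M=n+r-1$. Extend it by $(\xi,y)\mapsto(y,0)$ on $\mathbb B^r\times S^{n-1}$. We obtain an odd nowhere zero map from $\partial(\mathbb B^r\times\mathbb B^n)\cong S^{n+r-1}$ to $\mathbb R^{n+r-1}$. This contradicts the Borsuk–Ulam theorem. ∎

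## V. Virus Spread Models That Need the Full Width

### A. A Local Criterion

We expand (2) around the state in which every infection probability is $\frac12$. Fix real matrices $A,A'$ and numbers $\theta_{ij}\in(0,1)$, and put
$$w_{ij}=\frac{2\theta_{ij}}{1+\theta_{ij}}\in(0,1),\qquad J_l=[a_{ij}\theta_{ij}^{\,l}]\quad(l=1,2,3),\qquad J'=[a'_{ij}\theta_{ij}].\tag{6}$$
For $\xi\in\mathbb R^n$, define a linear map $\mathbb R^n\times\mathbb R^n\times\mathbb R\to\mathbb R^n$ by
$$L_\xi(b,c,t)\triangleq J_1b+J_2(\xi\odot c)+t\,J_3\,\xi^{\odot3}.$$

**Lemma 3 (Local Criterion).** *Let $r=\dim\ker J_1\ge1$. Suppose that, for every unit vector $\xi\in\ker J_1$, the map $L_\xi$ is onto and the equation $L_\xi(b,c,t)=J'\xi$ has a solution with $t>0$. Then, for all small $\mu>0$, the layer $F_{A-\mu^2A',W}$ on $[0,1]^n$ glues $S^{r-1}$.*

*Proof.* Let $X$ be the unit sphere of $\ker J_1$.

**Step 1.** *A continuous symmetric family of solutions.*

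The right inverse $L_\xi^+=L_\xi^{\top}(L_\xi L_\xi^{\top})^{-1}$ is continuous in $\xi$. If $z^0$ is a solution at $\xi^0$ with $t>0$, then $z^0+L_\xi^+(J'\xi-L_\xi z^0)$ is such a solution for all nearby $\xi$. The solutions with $t>0$ form a convex set. A partition of unity therefore gives a continuous solution $z(\xi)$ with $t>0$ on all of $X$.

Let $D(b,c,t)=(-b,c,t)$, so that $L_{-\xi}=-L_\xi D$. Replacing $z(\xi)$ by $\frac12(z(\xi)+Dz(-\xi))$, we may assume $z(-\xi)=Dz(\xi)$. For a small fixed $\eta>0$, set
$$(b,c,t)(\xi,y)\triangleq z(\xi)+\eta L_\xi^+y,\qquad(\xi,y)\in X\times\mathbb B^n.$$
Then $t>0$ throughout, $b$ is odd, $c$ and $t$ are even, and
$$L_\xi(b,c,t)=J'\xi+\eta y.\tag{7}$$

**Step 2.** *The pairs of inputs.*

Use coordinates $x$ defined by $1-e^{-s_j}=(1+x_j)/2$. The point $x=0$ is interior to $[0,1]^n$. In these coordinates the layer $F=F_{A-\mu^2A',W}$ is
$$F_i=\text{const}-\sum_j(a_{ij}-\mu^2a'_{ij})\log(1-\theta_{ij}x_j).$$
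Let $\rho=\sqrt{3t}$, and let $u(\xi,y)$ be the point with coordinates $x=\beta+\alpha$, where
$$\alpha=\mu\rho\,\xi+\mu^3\rho\,b,\qquad\beta=\mu^2c.$$
Then $u(-\xi,-y)$ has coordinates $\beta-\alpha$. Since $\rho$ is bounded away from zero, (G1) holds for small $\mu$.

Expand the logarithm to third order and use $J_1\xi=0$ and (7). Uniformly in $(\xi,y)$,
$$\begin{aligned}\tfrac12\Delta F&=(J_1-\mu^2J')\alpha+J_2(\alpha\odot\beta)+\tfrac13J_3\,\alpha^{\odot3}+O(\mu^4)\\&=\mu^3\rho\,\big(L_\xi(b,c,t)-J'\xi\big)+O(\mu^4)\\&=\mu^3\rho\,\eta\,y+O(\mu^4).\end{aligned}$$
This gives (G2) for small $\mu$. ∎

Let $E_\xi$ be the span of the columns of $J_1$ together with the columns of $J_2$ indexed by the support of $\xi$. This is the range of $(b,c)\mapsto L_\xi(b,c,0)$. If $E_\xi=\mathbb R^n$, both hypotheses of Lemma 3 hold at $\xi$.

### B. Multiple Particle Transmissions

**Theorem 2 (Matching Lower Bound).** *Let $n\ge3$ and $k=\lfloor(n-1)/2\rfloor$. For a sufficiently large integer $Q$, consider the virus spread model with the symmetric probabilities and positive integer particle numbers*
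$$w_{ij}=\frac{2}{i+j+1},\qquad\hat a_{ij}=(2n)!\,(i+j+1)^{k-1}\Big(Q^2(i+j)-\frac1{i+j}\Big).$$
*Approximating $F_{\hat A,W}$ on $[0,1]^n$ requires width at least $m_n$ for monotone node-wise networks, and at least $m_n-1$ for arbitrary node-wise networks.*

*Proof.* In (6) take
$$\theta_{ij}=\frac1{i+j},\qquad a_{ij}=(i+j)(i+j+1)^{k-1},\qquad a'_{ij}=a_{ij}\theta_{ij}^2 .$$
Then
$$(J_l)_{ij}=\frac{(i+j+1)^{k-1}}{(i+j)^{l-1}},\qquad J'=J_3.$$
For $\mu=1/Q$, the matrix $\hat A$ is a positive multiple of $A-\mu^2A'$, and positive multiples preserve gluing. We verify the hypotheses of Lemma 3 with $r=n-k\ge2$. Proposition 1 then gives the result, since $n+r=m_n$.

**Step 1.** *The range and kernel of $J_1$.*

By the binomial theorem, the range of $J_1$ consists of the vectors $(P(i))_{i\in[n]}$ with $P$ a polynomial of degree less than $k$. Its kernel is
$$\Big\{\xi:\ \sum_j\xi_j\,j^{\,l}=0\ \text{ for }0\le l<k\Big\}.\tag{8}$$
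So $r=n-k$. Fix a unit vector $\xi$ in the kernel, with support $S$. By Vandermonde's determinant, $|S|\ge k+1$. We may assume $E_\xi\ne\mathbb R^n$.

**Step 2.** *The orthogonal complement of $E_\xi$.*

Let $\ell\ne0$ be orthogonal to $E_\xi$, and write
$$R(z)\triangleq\sum_{i=1}^n\frac{\ell_i}{i+z}=\frac{\varphi(z)}{\Pi(z)},\qquad\Pi(z)\triangleq\prod_{i=1}^n(i+z).$$
The polynomial $\varphi$ is nonzero and determines $\ell$. Since $\sum_i\ell_i\,i^{\,l}=0$ for $l<k$, we have $R(z)=O(z^{-k-1})$ at infinity. Hence
$$\deg\varphi\le n-k-1\le k+1.$$

Up to polynomials in $i$ of degree less than $k$, the $j$th columns of $J_2$ and $J_3$ are
$$\frac1{i+j}\qquad\text{and}\qquad\frac1{(i+j)^2}+\frac{k-1}{i+j}.$$
Therefore
$$(\ell^{\top}J_2)_j=R(j),\qquad(\ell^{\top}J_3)_j=-R'(j)+(k-1)R(j).\tag{9}$$
The first identity shows that $\varphi$ vanishes on $S$. This forces $|S|=k+1$, and $\varphi$ is a multiple of $\prod_{j\in S}(z-j)$. Thus $\ell$ is unique up to scale, and $E_\xi=\ell^\perp$.

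**Step 3.** *The cubic term supplies the missing direction.*

The vectors in (8) supported on $S$ form a line. By Lagrange interpolation, $\xi_j=\kappa/\varphi'(j)$ for $j\in S$, with $\kappa\ne0$. By (9),
$$\xi_j\,(\ell^{\top}J_3)_j=-\frac{\kappa}{\Pi(j)},\qquad j\in S.$$
These numbers are nonzero and all have the same sign. Consequently
$$\ell^{\top}J_3\,\xi=-\kappa\sum_{j\in S}\frac1{\Pi(j)}\qquad\text{and}\qquad\ell^{\top}J_3\,\xi^{\odot3}=-\kappa\sum_{j\in S}\frac{\xi_j^2}{\Pi(j)}$$
are nonzero, and the ratio $t$ of the first to the second is positive.

Since $J_3\xi^{\odot3}\notin E_\xi$, the map $L_\xi$ is onto. Since $J_3\xi-tJ_3\xi^{\odot3}\in\ell^\perp=E_\xi$, the equation $L_\xi(b,c,t)=J'\xi$ has a solution with this $t>0$. ∎

**Corollary 1 (Exact Width).** *Let $n\ge3$ and let $\sigma$ be curved and monotone, for instance $\sigma=\Psi(w,\cdot)$ with $w\in(0,1)$. The least width at which $\sigma$-networks approximate all TransNNs on $n$ nodes is $\lfloor 3n/2\rfloor+1$. The answer is the same for the smaller class of single steps of multiple particle virus spread models, and for the larger class of all link-wise networks of width $n$.*

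*Proof.* Combine Theorems 1 and 2. ∎

### C. Single Particle Transmissions

The large particle numbers in Theorem 2 account for at most one node of the lower bound. Heterogeneous transmission probabilities suffice for the rest.

**Theorem 3 (Single Particle Lower Bound).** *For $n\ge4$ there are symmetric probabilities $w_{ij}\in(0,1)$ with the following property. With all $a_{ij}=1$, approximating $F_{A,W}$ on $[0,1]^n$ requires width at least $\lceil 3n/2\rceil$ for monotone node-wise networks, and at least $\lceil 3n/2\rceil-1$ for arbitrary node-wise networks.*

*Proof.* Let $h=\lfloor n/2\rfloor\ge2$. In (6) take $A'=0$ and
$$\theta_{ij}=\kappa\,i^2j^2(i+j)^{h-1},$$
with $\kappa>0$ so small that every $\theta_{ij}<1$. Write $v_e=(i^e)_{i\in[n]}$.

The range of $J_1$ is spanned by $v_2,\dots,v_{h+1}$. Its kernel is given by $\sum_j\xi_j\,j^{\,l+2}=0$ for $0\le l<h$. So $r=\lceil n/2\rceil$, and every nonzero kernel vector $\xi$ has at least $h+1$ nonzero entries.

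Modulo the range of $J_1$, the $j$th column of $J_2$ equals
$$\kappa^2j^4\sum_{l=0}^{h}\binom{2h-2}{l}j^{\,l}\,v_{2h+2-l}.$$
The binomial coefficients are nonzero because $h\le2h-2$. By Vandermonde's determinant, any $h+1$ of these columns span $v_{h+2},\dots,v_{2h+2}$ modulo the range of $J_1$.

Thus $E_\xi$ contains $v_2,\dots,v_{2h+2}$. These are $2h+1\ge n$ consecutive powers, so $E_\xi=\mathbb R^n$. Lemma 3 and Proposition 1 complete the proof. ∎

For odd $n$ we have $\lceil 3n/2\rceil=m_n$, so Theorem 3 also matches Theorem 1.

**Remark 1 (Robustness).** Condition (G2) is open. The lower bounds therefore persist under small changes of the $w_{ij}$, and the error of a narrower network exceeds a positive constant independent of its depth and weights. That constant depends on the model, and we do not estimate it. The bounds also hold for the map $p\mapsto p^+$ in (1), because passing between $p$ and $s$ is a monotone change of each coordinate.

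**Remark 2 (The Role of Individual Activation Levels).** If $w_{ij}$ depends only on the sending node $j$, then (2) is already a monotone node-wise network of width $n$. The extra nodes are needed because one node can transmit at different levels to different neighbours.

**Remark 3 (Piecewise Linear Activations).** Hwang [9] proves the conclusion of Lemma 1 at width $m$ for Leaky-ReLU with layer-dependent slopes, and at width $m+1$ for ReLU. Hence the value in Corollary 1 is $m_n$ for Leaky-ReLU, and $m_n$ or $m_n+1$ for ReLU.

## VI. A Lower Bound for Universal Link-Wise Networks

Theorem 1 converts lower bounds for node-wise networks into lower bounds for link-wise networks, at the cost of a factor $3/2$. To gain anything, we need a map whose node-wise width is well above $3n/2$. We obtain one by gluing the following space in place of a sphere.

**Lemma 4 (A Double Cover Without the Extension Property).** *Let $j\ge3$, $d=2^j$ and $q=d-3$. There is a closed smooth stably parallelizable $d$-manifold $Y$ with a double cover $X\to Y$ such that:*

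*(a) $X$ is homeomorphic to a closed smooth hypersurface of $\mathbb R^{d+1}$;*

*(b) for the covering involution on $X$ and every $n\ge1$, there is no continuous odd map (4) with $M=n+q$.*

See Appendix B for the proof.

**Theorem 4 (Universal Width).** *Let $j\ge3$ and $n>2^j$. There is a continuous $F:[0,1]^n\to\mathbb R^n$ that is not approximable by link-wise networks of width $N$ unless*
$$N\ge\tfrac23\,(n+2^j-3).$$
*In particular, for $n=2^j+1$, universal approximation of maps $[0,1]^n\to\mathbb R^n$ by TransNNs or KANs requires width at least $(4n-8)/3$.*

*Proof.* Take $X,Y,d,q$ from Lemma 4.

**Step 1.** *A map that glues $X$.*

By (a), there is a topological embedding $\iota:X\times\mathbb B^{n-d}\to[0,1]^n$. Since $Y$ is stably parallelizable and $n>d$, Hirsch's theorem [16] immerses $Y$ in $\mathbb R^n$ with trivial normal bundle. Thicken this immersion and compose it with the covering. We obtain a map $\phi:X\times\mathbb B^{n-d}\to\mathbb R^n$ that is a local diffeomorphism in the interior and satisfies $\phi(-\xi,0)=\phi(\xi,0)$. Extend $\phi\circ\iota^{-1}$ to a continuous $F$ on $[0,1]^n$ by Tietze's theorem.

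Since $X$ is compact, for small $\eta>0$ every segment
$$t\mapsto\phi(\xi,0)+t\eta y,\qquad 0\le t\le1,\quad y\in\mathbb B^n,$$
lifts uniquely through $\phi$ to a path starting at $(\xi,0)$. Its endpoint depends continuously on $(\xi,y)$. Let $u(\xi,y)$ be the image of that endpoint under $\iota$.

Then $\Delta F=2\eta y$, which gives (G2). As $\eta\to0$, the map $u$ tends uniformly to $\iota(\xi,0)$, which gives (G1). So $F$ glues $X$.

**Step 2.** *Counting nodes.*

By Lemma 2, Lemma 4(b) and padding, monotone node-wise networks need width at least $n+q+1$ to approximate $F$.

Suppose link-wise networks of width $N$ approximate $F$. By Theorem 1, so do $\Psi(\frac12,\cdot)$-networks of width $\lfloor 3N/2\rfloor+1$. These are monotone, so $3N/2\ge n+q=n+2^j-3$. ∎

**Remark 4 (The Node-Wise Bound).** For $n=2^j+1$ with $j\ge3$, Step 2 shows that the universal width $2n+1$ quoted in [1] cannot be lowered below $2n-3$ while the activations stay on nodes. This auxiliary bound belongs to the line of work in [9], [10], and we claim no priority for it. The contribution of Theorem 4 is the bound for link activations.

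## VII. Conclusion

For $n\ge3$ and curved monotone node activations, replacing the link activations of an $n$-node TransNN costs exactly $\lfloor n/2\rfloor+1$ extra nodes in the worst case. That case already occurs in one step of a virus spread model with symmetric contacts, and allowing arbitrary continuous link functions does not raise the cost. The same comparison shows that universal link-wise networks need width at least $4n/3-O(1)$ for infinitely many $n$.

The following questions are not addressed here.

(a) The upper bound gives no useful estimate of depth. It would be valuable to know the trade-off between depth, accuracy and width in the range from $m_n$ to $n^2$.

(b) With arbitrary continuous node activations, the worst-case width is $m_n-1$ or $m_n$. We do not determine which.

(c) The lower bounds concern the uniform norm. They make no statement about average error or about the ease of training.

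## Appendix A: Proof of Lemma 1

Let $\mathcal S$ be the set of maps $\mathbb R^m\to\mathbb R^m$ approximable by $\sigma$-networks of width $m$. It is closed under composition and under locally uniform limits. With $\kappa=\sigma''(z_0)/(2\sigma'(z_0))\ne0$, we have
$$\frac{\sigma(z_0+\varepsilon x)-\sigma(z_0)}{\varepsilon\,\sigma'(z_0)}=x+\varepsilon\kappa x^2+o(\varepsilon),\tag{10}$$
locally uniformly in $x$. In particular, $\mathcal S$ contains all affine maps.

Call a polynomial vector field $V$ *attainable* if, for every compact set, there are $g_t\in\mathcal S$ with $g_t(x)=x+tV(x)+o(t)$ uniformly on that set as $t\downarrow0$. Let $\mathcal L$ consist of those $V$ for which both $V$ and $-V$ are attainable.

**Step 1.** *$\mathcal L$ is a Lie algebra, and its flows are approximable.*

Composition and rescaling of $t$ show that $\mathcal L$ is a vector space. Conjugation shows that it is invariant under linear changes of coordinates.

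Let $V\in\mathcal L$, and suppose its flow $\phi^V_t$ exists on a compact set $K$ for $0\le t\le T$. Choose $g_t$ for a compact neighbourhood of these trajectories. The convergence proof for Euler's method shows that the $N$th iterate of $g_{T/N}$ tends to $\phi^V_T$ uniformly on $K$.

For $U,V\in\mathcal L$, the expansion
$$\phi^{-V}_{\sqrt t}\circ\phi^{-U}_{\sqrt t}\circ\phi^{V}_{\sqrt t}\circ\phi^{U}_{\sqrt t}(x)=x+t[U,V](x)+o(t)$$
holds locally uniformly. On any compact set, for small $t$, the left side can be approximated within $t^2$ by an element of $\mathcal S$. So $[U,V]$ is attainable, and exchanging $U$ and $V$ gives $[U,V]\in\mathcal L$.

**Step 2.** *$\mathcal L$ contains every polynomial field.*

It contains the affine fields. Applying (10) with $\varepsilon=\pm t/\kappa$ at node $i$, and with $\varepsilon=t^2$ at the other nodes, gives $x_i^2\partial_i\in\mathcal L$. For $i\ne j$ and $l\ge1$,
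$$\begin{aligned}[x_j\partial_i,[x_j\partial_i,x_i^2\partial_i]]&=2x_j^2\partial_i, &[x_j^2\partial_j,x_j^l\partial_i]&=l\,x_j^{l+1}\partial_i,\\ [x_j^{l-1}\partial_i,x_i^2\partial_i]&=2x_j^{l-1}x_i\partial_i, &[x_j^l\partial_i,x_i\partial_j]&=x_j^l\partial_j-l\,x_j^{l-1}x_i\partial_i.\end{aligned}$$
The first row gives $x_j^l\partial_i\in\mathcal L$ for all $l$. The second row then gives $x_j^l\partial_j\in\mathcal L$. By linear invariance, $\mathcal L$ contains $x\mapsto\langle a,x\rangle^l\,v$ for all $a,v\in\mathbb R^m$. These fields span all polynomial fields.

**Step 3.** *From flows to diffeomorphisms.*

After composing with an affine map, we may assume that the diffeomorphism $G$ satisfies $G(0)=0$ and $DG(0)=I$. Then $G_t(x)=G(tx)/t$, with $G_0$ the identity, is a smooth family of diffeomorphisms. It is the flow of the smooth time-dependent field $V_t=(\partial_tG_t)\circ G_t^{-1}$.

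Given a compact $K$, approximate $V_t$ uniformly on a compact neighbourhood of $\bigcup_{t\in[0,1]}G_t(K)$ by a field that is polynomial in $x$ and piecewise constant in $t$. By Grönwall's inequality, its time-one map approximates $G$ on $K$. That map is a finite composition of flows of fields in $\mathcal L$. Hence $G\in\mathcal S$. ∎

## Appendix B: Proof of Lemma 4

Write $P^l$ for real projective $l$-space, $\pi^s_*$ for stable homotopy groups, and $\nu\in\pi_3^s$ for the Hopf class, which is detected by $Sq^4$. Besides the Pontryagin–Thom isomorphism, we use three published results.

**(F1)** *For $j\ge3$ and $q=2^j-3$, the collapse $P^q\to S^q$ carries some element of $\pi^s_{q+3}(P^q)$ to an odd multiple of $\nu$.*

This is the projective space form of the fact that Mahowald's class $\eta_j$ desuspends to $S^{q+1}$ with Hopf invariant $\nu$; see [17] and [18, Sec. 1.5]. The James–Hopf map converts the Hopf invariant into the collapse onto the top cell [19].

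**(F2)** *For $k\ge3$, every framed bordism class of $2k$-manifolds over $P^\infty$ has a representative $Y\to P^\infty$ that is a $k$-connected map.* This is surgery below the middle dimension [20, Ch. 1].

**(F3)** *For even $k\ge4$, a closed $(k-1)$-connected stably parallelizable $2k$-manifold is homeomorphic to a connected sum of $g\ge0$ copies of $S^k\times S^k$.*

This is a case of Wall's classification [21]. The intersection form is even and has signature zero, so it is hyperbolic, and the stable tangential invariant vanishes. These data determine the complement of an open disc.

**Step 1.** *The collapse $P^\infty\to P^\infty/P^{q-1}$ is nonzero on $\pi^s_d$.*

Recall that $d=q+3$. By (F1), the image contains the composite
$$S^{q+3}\xrightarrow{\ \nu'\ }S^q\subset P^\infty/P^{q-1},$$
where $\nu'$ is an odd multiple of $\nu$. If this composite were null, the inclusion of $S^q$ would extend to a stable map
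$$\psi:S^q\cup_{\nu'}e^{q+4}\to P^\infty/P^{q-1}.$$
Let $x^l$, $l\ge q$, be the mod 2 cohomology generators of the target. Since $q\equiv5\pmod 8$,
$$Sq^4x^q=x^{q+4}=Sq^2x^{q+2}.$$
The pullback of the left side under $\psi$ is nonzero, because $Sq^4$ detects $\nu'$. The pullback of the right side is zero, because the source has no cohomology in degree $q+2$. This is a contradiction.

**Step 2.** *Construction of $Y$ and proof of (a).*

By Step 1 and Pontryagin–Thom, there is a closed stably framed $d$-manifold $Y$ over $P^\infty$ for which the stable composite
$$S^d\to Y_+\to P^\infty_+\to P^\infty/P^{q-1}\tag{11}$$
is nonzero. This property depends only on the framed bordism class. By (F2), we may assume that $Y\to P^\infty$ is $k$-connected, where $k=d/2$.

The induced double cover $X$ is then $(k-1)$-connected and stably parallelizable. By (F3), it is homeomorphic to a connected sum of copies of $S^k\times S^k$. Such a sum embeds in $\mathbb R^{d+1}$ as the boundary of a regular neighbourhood of a wedge of $k$-spheres. This proves (a).

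**Step 3.** *Proof of (b).*

Suppose a map $f$ as in (4) exists with $M=n+q$. Let $\lambda$ be the line bundle over $Y$ associated with $X$. For a vector bundle $\zeta$, write $S^\zeta$ for its fibrewise one-point compactification and $\mathrm{Th}(\zeta)$ for its Thom space.

Identify $\mathbb B^n/S^{n-1}$ with $\mathbb R^n\cup\{\infty\}$ by $y\mapsto y/(1-\|y\|)$. Then
$$(\xi,y)\mapsto\frac{f(\xi,y)}{1-\|y\|}$$
defines a fibrewise based map $S^{n\lambda}\to S^{(n+q)\lambda}$. It misses the zero section, so scaling towards infinity makes it fibrewise null-homotopic. The linear homotopy from $f$ to $(y,0)$ is fixed on $\|y\|=1$. It shows that the same map is fibrewise homotopic to the standard inclusion.

Choose $\zeta$ with $\zeta\oplus n\lambda$ trivial. Smash fibrewise with $S^\zeta$ and collapse the section at infinity. It follows that the zero section $Y_+\to\mathrm{Th}(q\lambda)$ is stably null-homotopic.

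The Thom space of $q$ copies of the canonical line bundle over $P^\infty$ is $P^\infty/P^{q-1}$, and its zero section is homotopic to the collapse. So (11) factors through $Y_+\to\mathrm{Th}(q\lambda)$ and is null. This contradicts Step 2. ∎

## References

[1] S. Gao and P. E. Caines, "Transmission neural networks: From virus spread models to neural networks," arXiv:2208.03616, 2022.

[2] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," in *Proc. COLT*, 2020.

[3] Z. Liu et al., "KAN: Kolmogorov–Arnold networks," arXiv:2404.19756, 2024.

[4] Y. Wang, J. W. Siegel, Z. Liu, and T. Y. Hou, "On the expressiveness and spectral bias of KANs," arXiv:2410.01803, 2024.

[5] N. Schoots, M. J. Villani, and N. uit de Bos, "Relating piecewise linear Kolmogorov Arnold networks to ReLU networks," arXiv:2503.01702, 2025.

[6] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

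[7] X.-S. Yang, Q. Zhou, and X. Zhou, "Minimum width of deep narrow networks for universal approximation," arXiv:2511.06837, 2025.

[8] N. Kim, C. Min, and S. Park, "Minimum width for universal approximation using ReLU networks on compact domain," in *Proc. ICLR*, 2024.

[9] G. Hwang, "Minimum width for deep, narrow MLP: A diffeomorphism approach," arXiv:2308.15873, 2023.

[10] B. Chu and B. Weinkove, "The minimal width of neural networks and immersions of real projective space," arXiv:2610.20229, 2026.

[11] P. M. Akhmetiev, D. Repovš, and A. B. Skopenkov, "Obstructions to approximating maps of $n$-manifolds into $\mathbb R^{2n}$ by embeddings," *Topology Appl.*, vol. 123, 2002.

[12] E. Andersén and L. Lempert, "On the group of holomorphic automorphisms of $\mathbb C^n$," *Invent. Math.*, vol. 110, 1992.

[13] C. Cuchiero, M. Larsson, and J. Teichmann, "Deep neural networks, generic universal interpolation, and controlled ODEs," *SIAM J. Math. Data Sci.*, vol. 2, 2020.

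[14] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[15] R. S. Palais, "Extending diffeomorphisms," *Proc. Amer. Math. Soc.*, vol. 11, 1960.

[16] M. W. Hirsch, "Immersions of manifolds," *Trans. Amer. Math. Soc.*, vol. 93, 1959.

[17] M. Mahowald, "A new infinite family in ${}_2\pi_*^s$," *Topology*, vol. 16, 1977.

[18] D. C. Ravenel, *Complex Cobordism and Stable Homotopy Groups of Spheres*, 2nd ed. AMS Chelsea, 2004.

[19] N. J. Kuhn, "The geometry of the James–Hopf maps," *Pacific J. Math.*, vol. 102, 1982.

[20] C. T. C. Wall, *Surgery on Compact Manifolds*, 2nd ed. Amer. Math. Soc., 1999.

[21] C. T. C. Wall, "Classification of $(n-1)$-connected $2n$-manifolds," *Ann. of Math.*, vol. 75, 1962.
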